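# The Price of Writing Byzantine Robustness into the Learning Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning can be protected against Byzantine clients by aggregating gradients robustly, or by replacing the training loss with a robust objective. FedLAW, which optimizes the aggregation weights together with the model, takes the second route. We ask whether this choice has an unavoidable cost, and we determine that cost. With a fraction $\delta$ of attackers and gradient heterogeneity $H$, robust aggregation recovers the honest gradient up to $\Theta(\sqrt\delta H)$. We prove that the smallest gradient bias of an objective that can be evaluated with polynomially many queries is, up to logarithmic factors,
$$H\max\{\sqrt{\delta\nu},\ \delta\nu\},\qquad \nu=\min\{\sqrt{L\varepsilon}/H,\ \sqrt d\}.$$
Here $L$ is the smoothness, $\varepsilon\ge H^2/L$ the loss heterogeneity and $d$ the dimension. In high dimension the bound is tight up to constants, and one query does as well as exponentially many. For objectives that look at most one gradient step ahead, the same loss of accuracy appears in their local minimizers. This happens in every dimension, and even when all honest gradients coincide.

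## 1 Introduction

In Federated Learning (FL), a server trains a model from the losses and gradients reported by clients who keep their data (McMahan et al., 2017). A minority of Byzantine clients can ruin plain averaging. The difficulty grows with heterogeneity, because an unusual report may come from an honest client.

Existing defenses fall into two families. The first changes the *update*, combining the gradients by a rule such as Krum (Blanchard et al., 2017) or the trimmed mean (Yin et al., 2018). Its accuracy is well understood. For $\delta$ bounded away from $1/2$, the trimmed mean has error $O(\sqrt\delta H)$ in every dimension (Allouah et al., 2023), and no method does better (Karimireddy et al., 2022).

The second family changes the *objective*. It includes trimmed losses (Shen & Sanghavi, 2019), tilted losses (Li et al., 2021), median-of-means risks (Lecué et al., 2020) and M-estimates of the risk (Brownlees et al., 2015; Minsker & Mathieu, 2019). An objective gives line searches, model selection and descent proofs a single quantity to work with. FedLAW (Parsa et al., 2025) makes this its design principle. It minimizes a weighted loss over the model and the weights, and it lets gradients influence the weights through a lookahead step. Its resilience bound, however, contains a loss heterogeneity term that has no counterpart in the first family. This suggests a question:

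> Can some objective be as robust as the best aggregation rule? If not, how robust can an objective be?

Several earlier results are related. Charles & Rush (2021) ask when FedAvg is gradient descent on a surrogate loss, without attackers. Boudou et al. (2026) show that non-affine aggregation destroys the monotonicity of convex gradients. Chen et al. (2020) prove a lower bound for convex losses in robust regression. Awasthi et al. (2015) and Lange et al. (2023) show that locally repairing one function so that it becomes Lipschitz can need exponentially many queries. None of these works bounds the accuracy of arbitrary robust objectives. To our knowledge, the best lower bound available for them was the general $\Omega(\sqrt\delta H)$.

**Contributions.** We show that an objective behaves as if the fraction of attackers were multiplied by $\nu$.

- We construct two objectives that attain the rate in the abstract. The first is a weighted loss evaluated with one query (Theorem 1). The second is randomized and uses logarithmically many queries (Theorem 2).
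- We prove a matching lower bound for all objectives with a given query budget (Theorem 3). No continuity, symmetry or limit on computation is assumed. Without a bound on loss heterogeneity, the bias must grow polynomially with $d$.
- We determine, up to constants, how good the local minimizers of an objective with one-step lookahead can be (Theorem 4). This class contains both FedLAW formulations.

## 2 Notation and Model

### 2.1 Notation

Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ is the indicator vector of $S$. We write $f_S=|S|^{-1}\sum_{i\in S}f_i$. The *dispersion* of vectors $v_i$ on $S$ is $(|S|^{-1}\sum_{i\in S}\|v_i-v_S\|^2)^{1/2}$, where $v_S$ is their mean. The clipping function is $\psi_\tau(t)=\max\{-\tau,\min\{\tau,t\}\}$.

### 2.2 Model

There are $n$ clients, and $b$ of them are Byzantine, with $1\le b<n/2$. The unknown honest set $\mathcal H$ has size $m=n-b$. Put
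$$\delta=b/n,\qquad \beta=(n-2b)/m .$$
Asymptotic notation treats $\beta$ as a constant. Client $i$ reports a loss $f_i:\mathbb R^d\to\mathbb R$, and the target is $f_{\mathcal H}$. Each attacker commits to a function, as in data poisoning. This restriction makes our lower bounds stronger.

**Assumption 1.** A pair $(f,\mathcal H)$ with $f=(f_1,\dots,f_n)$ is *admissible* if the following hold.

**(A) Client losses.** Every $f_i$ is nonnegative and $L$-smooth.

**(B) Heterogeneity.** At every $\theta$,
$$\frac1m\sum_{i\in\mathcal H}\|\nabla f_i(\theta)-\nabla f_{\mathcal H}(\theta)\|^2\le H^2,\qquad \frac1m\sum_{i\in\mathcal H}|f_i(\theta)-f_{\mathcal H}(\theta)|\le\varepsilon .$$

Condition (B) is the noise-free form of the directional and loss heterogeneity conditions of Parsa et al. (2025). We assume $0<H^2\le L\varepsilon$ and set $\nu_0=\sqrt{L\varepsilon}/H\ge1$. If $H^2>L\varepsilon$, one can increase $\varepsilon$ to $H^2/L$, and Theorem 1 below then gives the usual $O(\sqrt\delta H)$.

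For $\nu\ge1$ define
$$\rho(\nu)=H\max\{\sqrt{\delta\nu},\delta\nu\},\qquad \eta(\nu)=\min\{1,\delta\nu\}.$$
With $\eta=\eta(\nu)$, we will often use
$$\delta\le\eta\le1,\qquad \sqrt\eta\,H\le\rho(\nu)=\delta\nu H/\sqrt\eta. \tag{1}$$
The error of robust aggregation is $\Theta(\rho(1))$.

## 3 Byzantine-Robust Objectives

### 3.1 Problem Formulation

An *objective* $\Psi$ assigns a function $\Psi_f:\mathbb R^d\to\mathbb R$ to every tuple $f$ satisfying (A). It may depend on all parameters of the model, but not on $\mathcal H$.

Auxiliary variables are removed by minimizing over them. For FedLAW this gives
$$\Psi_f(\theta)=\min_{w\in\Delta}\sum_{i=1}^n w_i\,f_i\big(\theta-\alpha G(\theta)w\big),\qquad G=[\nabla f_1,\dots,\nabla f_n], \tag{2}$$
where $\Delta=\{w\ge0:\sum_iw_i=1,\ w_i\le t,\ \|w\|_0\le s\}$. The choice $\alpha=0$ is its joint problem, and $0<\alpha\le1/L$ is its lookahead problem.

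**Definition 1 (Bias).** The *bias* of $\Psi$ is the supremum, over admissible $(f,\mathcal H)$, of the Lipschitz constant of $\Psi_f-f_{\mathcal H}$.

For differentiable $\Psi_f$ this is the largest value of $\|\nabla\Psi_f-\nabla f_{\mathcal H}\|$, so it is directly comparable to the error of an aggregation rule. If the bias is $\kappa$, every local minimizer of $\Psi_f$ satisfies $\|\nabla f_{\mathcal H}\|\le\kappa$.

**Definition 2 (Queries).** The objective *uses $q$ queries* if $\Psi_f(\theta)$ is the expected output of a measurable, possibly randomized procedure that receives $\theta$ and makes at most $q$ adaptive queries anywhere in $\mathbb R^d$. A query at $x$ reveals the germs of all $n$ losses at $x$, including their values and derivatives.

A randomized procedure must have a *bound* $B\ge1$, meaning that its output is at most $B\max_i\sup|f_i|$ in absolute value. Deterministic procedures are unrestricted, and for them we put $B=1$.

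The bound prevents a procedure from simulating an exhaustive search by rare samples with huge weights. The definition allows regularizers, comparisons with reference models and randomized smoothing. It covers (2) with $t=1/s$, where $q\le2^n$.

**Remark 1.** Some limit on access is needed for the question to be nontrivial. With unlimited access, take the first $S$ for which $(f,S)$ is admissible and set $\Psi_f=f_S$. Comparing the mean gradients over $S$ and $\mathcal H$ with the mean over $S\cap\mathcal H$ gives bias at most $2H\sqrt{b/(n-2b)}$. Finding $S$, however, means checking (B) on all of $\mathbb R^d$.

### 3.2 Proposed Objectives

Both constructions use the location estimate of Huber (1964), which Brownlees et al. (2015) and Minsker & Mathieu (2019) also apply, in related forms, to losses. For $\omega\in[0,1]^n$ and $y\in\mathbb R^n$, let $T_\tau(\omega,y)$ be the smallest root $t\in[\min_i y_i,\max_i y_i]$ of
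$$\sum_i\omega_i\,\psi_\tau(y_i-t)=0.$$

**The one-query objective.** Let $\eta=\eta(\nu_0)$, $\tau=64\varepsilon/(\beta^2\eta)$ and $a=\sqrt{L\tau}$. Let $r_i(\theta)$ be the $\lceil n/2\rceil$-th smallest of the distances $\|\nabla f_i(\theta)-\nabla f_j(\theta)\|$, $j\in[n]$. Define
$$\omega_i(\theta)=\min\{1,\max\{0,\,2-r_i(\theta)/a\}\},\qquad \Psi^{\rm one}_f(\theta)=T_\tau\big(\omega(\theta),f(\theta)\big). \tag{3}$$
The threshold $\tau$ limits how far an attacker can move the value. The weights $\omega_i$ limit how steeply it can do so.

**The multiscale objective.** Let $\eta=\eta(\sqrt d)$ and
$$K=\lceil2\log_2(\nu_0^2\sqrt d/\delta)\rceil,\qquad s_j=2^{j/2}\frac{\sqrt\delta H}{L\sqrt d}\quad(0\le j\le K).$$
Draw independent standard Gaussian vectors $Z,Z'$. Put $\tau_K=32\varepsilon/(\beta^2\eta)$, and $\tau_j=12Hs_j\|Z'\|/\sqrt{\beta^3\eta}$ for $j<K$. Define
$$\Psi^{\rm ms}_f(\theta)=\mathbb E\Big[T_{\tau_K}\big(\mathbf 1,f(\theta+s_KZ)\big)+\sum_{j=0}^{K-1}T_{\tau_j}\big(\mathbf 1,\ f(\theta+s_jZ)-f(\theta+s_jZ+s_jZ')\big)\Big]. \tag{4}$$
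This combines Gaussian smoothing (Nesterov & Spokoiny, 2017) with the telescoping sum of multilevel Monte Carlo (Giles, 2008), and makes each increment robust. It uses $2K+1$ queries, reads only loss values, and has bound $B=2K+1$.

Like FedLAW, the first objective is a weighted loss with capped weights.

**Proposition 1.** The value (3) is computed in $O(n^2d)$ operations. On admissible inputs it equals $\sum_iw_i(\theta)f_i(\theta)$, where $\sum_i w_i=1$ and $0\le w_i\le 8/(7m)$.

*Proof.* See Section B of the Supplementary.

## 4 Theoretical Analyses

### 4.1 Byzantine-Resilience Analysis

**Theorem 1 (Dimension-free bias).** The bias of $\Psi^{\rm one}$ is at most
$$\frac{150}{\beta}\,\rho(\nu_0)=\frac{150}{\beta}\max\Big\{\sqrt{\delta H\sqrt{L\varepsilon}},\ \delta\sqrt{L\varepsilon}\Big\}.$$

*Proof.* See Section B of the Supplementary.

**Theorem 2 (Dimension-dependent bias).** The bias of $\Psi^{\rm ms}$ is at most $50(K+3)\beta^{-2}\rho(\sqrt d)$. This remains true when the Byzantine losses are arbitrary measurable functions.

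*Proof.* See Section C of the Supplementary.

The bound of Theorem 1 is $O(\sqrt{\delta L\varepsilon})$. For comparison, the resilience bound of Parsa et al. (2025, Theorem 2) is at least $\sqrt{2bL\varepsilon}$, which is larger by a factor of order $\sqrt n$. The settings differ: their result concerns a round-by-round aggregate and includes sampling noise, while ours concerns the objective itself.

### 4.2 Lower Bound Analysis

The lower bound uses a cycle of the kind known from supermajority voting (Greenberg, 1979). Take two nearby models and a cyclic list of loss profiles. At each step of the list, many clients report a slightly higher loss, while at most $b$ clients report a large drop. Those $b$ clients may be the attackers, so each step should count as an increase. Yet the list returns to its start.

For this to be a contradiction, the value of the objective at one model must not depend on the profile at the other. We ensure this by hiding the direction between the two models, a standard device in oracle complexity (Nemirovski & Yudin, 1983).

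**Theorem 3 (Lower bound).** Let $\Psi$ use $q$ queries with bound $B$. Let $\nu\in[1,\nu_0]$ satisfy
$$d\ge1+128\,\nu^2\log(64\,nqB).$$
Then the bias of $\Psi$ is at least $\rho(\nu)/12800$.

If $\Psi$ is deterministic, it also ranks two models incorrectly. There are an admissible $(f,\mathcal H)$ and points $\theta\ne\theta'$ with
$$f_{\mathcal H}(\theta')-f_{\mathcal H}(\theta)\ge\frac{\rho(\nu)}{6400}\|\theta'-\theta\|\qquad\text{and}\qquad\Psi_f(\theta')\le\Psi_f(\theta).$$
In this statement all $n$ losses can be taken $L/4$-strongly convex.

*Proof.* See Section D of the Supplementary.

**Corollary 1 (Minimax bias).** Let $\kappa^\star$ be the infimum of the bias over objectives that use $q$ queries with bound $B$.

1. If $d\ge1+128\nu_0^2\log(64nqB)$, then $\kappa^\star=\Theta(\rho(\nu_0))$.
2. For every $d$, if $q,B\ge2K+1$, then
$$\Omega\Big(\rho\big(\min\{\nu_0,\max\{1,\sqrt{d/\log(nqB)}\}\}\big)\Big)\le\kappa^\star\le O\big(\min\{\rho(\nu_0),\,K\rho(\sqrt d)\}\big).$$

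*Proof.* See Section D of the Supplementary.

By the first part, one query is optimal up to constants against every deterministic objective with $q\le e^{cd/\nu_0^2}/(64n)$, for an absolute $c>0$. In this regime a term in $\varepsilon$ cannot be removed by a better formulation.

Most of the literature bounds only the gradient heterogeneity, which corresponds to $\varepsilon\to\infty$. Every objective with polynomial $q$ and $B$ then has bias
$$\widetilde\Omega\big(H(\delta^{1/2}d^{1/4}+\delta\sqrt d)\big),$$
whereas the trimmed mean of the gradients still has error $O(\sqrt\delta H)$.

### 4.3 Analysis of Local Minimizers

A biased objective could still have good minimizers. For example, it could run robust gradient descent internally and return the squared distance to the result. We now show that objectives built as in (2) cannot escape in this way.

**Definition 3.** An objective is *short-sighted* if every $\Psi_f$ is lower semicontinuous, and $\Psi_f(\theta)=\Psi_{f'}(\theta')$ whenever $f(\theta+u)=f'(\theta'+u)$ for all $u$ with
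$$\|u\|\le\max\Big\{\tfrac14\sqrt{\varepsilon/L},\ \max_i\|\nabla f_i(\theta)\|/L\Big\}.$$

No limit on queries is imposed here. The objective (2) is short-sighted for $0\le\alpha\le1/L$ and every nonempty $\Delta$. So is (3), because the smallest element of a closed, locally bounded set of roots is lower semicontinuous.

**Theorem 4 (Spurious minimizers).** For every $d\ge1$ and every short-sighted $\Psi$, there are an admissible $(f,\mathcal H)$ and a local minimizer $\theta^\circ$ of $\Psi_f$ such that
$$\|\nabla f_{\mathcal H}(\theta^\circ)\|\ge\rho(\nu_0)/6400 .$$
If $\delta\nu_0\ge1$, all honest clients in this instance have the same gradient everywhere.

*Proof.* See Section E of the Supplementary.

Theorem 1 shows that this is tight up to constants. The last statement gives the sharpest contrast between the two families. When honest losses differ only by constants, the median of the gradients is exact. Yet every short-sighted objective can have a local minimizer at which the honest gradient has norm $\Omega(\delta\sqrt{L\varepsilon})$. For (2), this point together with its optimal weights is a local minimizer in $(\theta,w)$.

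**Remark 2.** Parsa et al. (2025) assume that no Byzantine gradient is longer than the longest honest one, and they enforce this by clipping. We make no such assumption. Our objectives may clip internally, and the lower bounds cover this. A clipped gradient field is in general no longer the gradient of the reported loss, so our results do not contradict theirs.

## 5 Conclusion

Writing a Byzantine defense into the objective multiplies the effective fraction of attackers by $\min\{\sqrt{L\varepsilon}/H,\sqrt d\}$. This is tight up to constants in high dimension and up to logarithmic factors in general. Loss heterogeneity, which robust aggregation can ignore, therefore governs what a robust objective can achieve.

Our study is theoretical and uses exact losses and gradients. We have not closed the logarithmic gap or optimized the dependence on $\beta$. For $d\ll\nu_0^2$, our nearly matching objective is randomized, and we do not know a deterministic one.

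# Supplementary

## A Mathematical Foundations

Write $\operatorname{lip}F(\theta)=\limsup_{\theta'\to\theta}|F(\theta')-F(\theta)|/\|\theta'-\theta\|$. We use three standard facts.

- **(F1)** If $\operatorname{lip}F\le\kappa$ everywhere on $\mathbb R^d$, then $F$ is $\kappa$-Lipschitz.
- **(F2)** If $F$ is measurable and $|F|\le A$, then $\theta\mapsto\mathbb EF(\theta+sZ)$ is $(A/s)$-Lipschitz. Indeed, its gradient is $\mathbb E[ZF(\theta+sZ)]/s$.
- **(F3)** If $w$ is uniform on the unit sphere of $\mathbb R^N$, $v$ is a unit vector and $0\le t<1$, then $\mathbb P(|\langle w,v\rangle|\ge t)\le2e^{-Nt^2/2}$ (Ball, 1997, Lemma 2.2).

Let $\chi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $\chi$ is $C^2$, with $0\le\chi'\le2$ and $|\chi''|\le6$. Note also that $b/m=1-\beta\le2\delta$.

**Lemma 1 (Huber location).** Let $g_1,\dots,g_n:\mathbb R^d\to\mathbb R$, $\omega:\mathbb R^d\to[0,1]^n$ and $\eta\le1$. Put $u_i=g_i-g_{\mathcal H}$ and $T=T_\tau(\omega,g)$. Define the core
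$$C(\theta)=\{i\in\mathcal H:\ \omega_i(\theta)=1,\ |u_i(\theta)|<\beta\tau/4\},$$
and suppose that $|\mathcal H\setminus C(\theta)|\le\beta\eta m/8$ for every $\theta$.

(i) We have $|T-g_{\mathcal H}|<(1-\beta/2)\tau$. In particular, $|g_i-T|<\tau$ for $i\in C$.

(ii) Suppose that $g_i$ is differentiable unless $\omega_i\equiv0$ and $i\notin\mathcal H$, and that the honest gradients have dispersion at most $\sigma$. Then
$$\operatorname{lip}(T-g_{\mathcal H})\le\sqrt\eta\,\sigma+\frac2m\sum_{i\notin\mathcal H}\omega_i\|\nabla u_i\|+\frac{2\tau}m\sum_{i=1}^n\operatorname{lip}\omega_i ,$$
where terms with $\omega_i\equiv0$ are omitted.

(iii) If $\omega\equiv\mathbf 1$, then $|T_\tau(\mathbf 1,g)-T_\tau(\mathbf 1_{\mathcal H},g)|\le4\delta\tau$.

*Proof.* (i) The function $\Gamma(t)=\sum_i\omega_i\psi_\tau(u_i-t)$ is nonincreasing. At $t=(1-\beta/2)\tau$, each core term is at most $-(1-3\beta/4)\tau$. There are at least $(1-\beta/8)m$ core terms and at most $b+\beta m/8=(1-7\beta/8)m$ other terms. Hence
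$$\Gamma(t)\le m\tau\big[(1-7\beta/8)-(1-\beta/8)(1-3\beta/4)\big]<0.$$
Symmetrically, $\Gamma(-t)>0$. All roots therefore lie in $(-t,t)$.

(ii) Put $v=T-g_{\mathcal H}$, and let $\Delta$ denote the change from $\theta$ to $\theta'$. Subtracting the two root equations gives
$$0=\sum_i\Delta\omega_i\,\psi_\tau\big(u_i(\theta')-v(\theta')\big)+\sum_i\omega_i(\theta)\,\gamma_i\,(\Delta u_i-\Delta v),$$
where $\gamma_i\in[0,1]$ is a divided difference of $\psi_\tau$.

Let $i\in C(\theta)$ and let $\theta'$ be close to $\theta$. Then $|u_i(\theta')|<\beta\tau/4$, so by (i) both arguments of $\psi_\tau$ lie in $(-\tau,\tau)$. We can thus take $\gamma_i=1$, and $\sum_i\omega_i\gamma_i\ge|C|\ge m/2$. Since $\sum_{i\in\mathcal H}\Delta u_i=0$,
$$\Big|\sum_{i\in\mathcal H}\omega_i\gamma_i\Delta u_i\Big|=\Big|\sum_{i\in\mathcal H\setminus C}(\omega_i\gamma_i-1)\Delta u_i\Big|\le\sum_{i\in\mathcal H\setminus C}|\Delta u_i|.$$
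Solve for $\Delta v$, divide by $\|\theta'-\theta\|$ and let $\theta'\to\theta$. By Cauchy–Schwarz, the honest contribution is
$$\frac2m\sum_{i\in\mathcal H\setminus C}\|\nabla u_i\|\le2\sqrt{\beta\eta/8}\;\sigma\le\sqrt\eta\,\sigma .$$
The other two contributions are as stated.

(iii) The weights $\mathbf 1$ and $\mathbf 1_{\mathcal H}$ have the same core, so (i) applies to both roots. Between them, the honest part of $\Gamma$ decreases at rate at least $|C|\ge m/2$. It vanishes at one root and has absolute value at most $b\tau$ at the other. The roots thus differ by at most $2b\tau/m\le4\delta\tau$. ∎

**Lemma 2 (A cycle of loss profiles).** Let $\nu\in[1,\nu_0]$ and $\eta=\eta(\nu)$, and set
$$\ell=\frac{\nu H}{L\sqrt\eta},\qquad h=\frac{L\ell^2}{1600}.$$
There are an even integer $p\le2n$ and a set $M\subseteq[n]$, partitioned into possibly empty groups $M_j$, $j\in\mathbb Z_p$. For each $j$ there are also a set $S_j\subseteq[n]\setminus M_j$ of size $m$ and a vector $c^j\in[0,h-h/p]^n$ that vanishes off $M$. They satisfy the following.

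(a) $c^{j+1}-c^j=(h/p)\mathbf 1_M-h\mathbf 1_{M_j}$.

(b) $\dfrac{|S_j\cap M|}{m}\cdot\dfrac hp\ge\dfrac{\delta h}4=\dfrac{\rho(\nu)\,\ell}{6400}$.

(c) Numbers that vanish off $M$ and have absolute value at most $2h$ have mean absolute deviation at most $\varepsilon$ on $S_j$.

(d) Vectors that vanish off $M$ and have norm at most $48h/(\nu\ell)$ have dispersion at most $H$ on $S_j$.

(e) Either $M=[n]$ or $p\ge\nu$. If $\delta\nu\ge1$, then $M=[n]$.

*Proof.* Let $k=\min\{n,\lceil2\eta n\rceil\}$ and $M=[k]$. Since $\eta n\ge b\ge1$, we have
$$\max\{2b,\eta n\}\le k\le3\eta n,\qquad k/m\le6\eta .$$
Let $p=2\lceil k/(2b)\rceil$, so that $k/b\le p\le2k/b$. Partition $M$ into $p$ groups of size at most $b$, and let $S_j$ be any $m$ clients outside $M_j$. For $i\in M_{j'}$ set
$$c^j_i=\frac hp\,\big((j-j'-1)\bmod p\big).$$
This gives (a).

For (b), use $|S_j\cap M|\ge k-b\ge k/2$, $m\le n$ and $p\le2k/b$. The equality follows from (1) and $h/\ell=\nu H/(1600\sqrt\eta)$.

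For (c), the mean absolute deviation is at most twice the mean absolute value, hence at most $24\eta h$. This is at most $\varepsilon$, because $\eta h=\nu^2H^2/(1600L)\le\varepsilon/1600$.

For (d), the dispersion is at most $\sqrt{6\eta}\cdot48h/(\nu\ell)=48\sqrt6\,H/1600\le H$.

For (e), if $\eta=1$ then $k=n$. Otherwise $\eta=\delta\nu$ and $p\ge\eta n/b=\nu$. ∎

## B Proofs of Theorem 1 and Proposition 1

Here $\eta=\eta(\nu_0)$ and $a=8\sqrt{L\varepsilon/\eta}/\beta$. Fix $\theta$ and let
$$N=\{i\in\mathcal H:\ \|\nabla f_i-\nabla f_{\mathcal H}\|<a/2\}.$$
By Markov's inequality and $H^2\le L\varepsilon$,
$$|\mathcal H\setminus N|\le4H^2m/a^2\le\beta\eta m/16 .$$
Thus $|N|>m-\beta m/2=n/2$. This has two consequences.

First, $r_i<a$ for $i\in N$, so $\omega_i=1$ near $\theta$ and $\operatorname{lip}\omega_i(\theta)=0$. For every other $i$ we have $\operatorname{lip}\omega_i\le2L/a$, since $r_i$ is an order statistic of $2L$-Lipschitz functions.

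Second, if $\omega_i>0$, then at least $\lceil n/2\rceil$ gradients lie within $2a$ of $\nabla f_i$. One of them belongs to $N$, so $\|\nabla f_i-\nabla f_{\mathcal H}\|\le5a/2$.

By (B), at most $4\varepsilon m/(\beta\tau)=\beta\eta m/16$ honest clients have $|f_i-f_{\mathcal H}|\ge\beta\tau/4$. The hypothesis of Lemma 1 therefore holds with $g=f$. Part (ii) and $L\tau=a^2$ give
$$\operatorname{lip}(\Psi^{\rm one}_f-f_{\mathcal H})\le\sqrt\eta H+\frac{5ab}m+\frac{4a}m\Big(b+\frac{4H^2m}{a^2}\Big)\le\sqrt\eta H+18\delta a+\frac{16H^2}a .$$
We have $16H^2/a\le2\sqrt\eta H$, and $\delta a=8\rho(\nu_0)/\beta$ by (1). The right-hand side is thus at most $(3+144/\beta)\rho(\nu_0)$. Theorem 1 follows from (F1). ∎

For Proposition 1, the distances and their order statistics take $O(n^2d)$ operations. The root is found by sorting the $2n$ breakpoints $f_i\pm\tau$. Put
$$\tilde w_i=\omega_i\min\{1,\ \tau/|f_i-\Psi^{\rm one}_f|\},$$
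with $\tau/0=\infty$. The root equation reads $\sum_i\tilde w_i(f_i-\Psi^{\rm one}_f)=0$. By Lemma 1(i), $\tilde w_i=1$ on the core, so $\sum_i\tilde w_i\ge7m/8$. Normalizing $\tilde w$ proves the claim. ∎

## C Proof of Theorem 2

Write $\eta=\eta(\sqrt d)$, $\rho=\rho(\sqrt d)$ and $P_sF(\theta)=\mathbb EF(\theta+sZ)$. We compare each term of (4) with the same term in which $T$ is replaced by the honest mean.

**The honest sum.** The vector $s_j(Z+Z')$ has the law of $s_{j+1}Z$. The honest version of (4) therefore telescopes:
$$P_{s_K}f_{\mathcal H}+\sum_{j<K}(P_{s_j}-P_{s_{j+1}})f_{\mathcal H}=P_{s_0}f_{\mathcal H}.$$
These expectations are finite because $f_{\mathcal H}$ is smooth. Smoothness also gives
$$\|\nabla P_{s_0}f_{\mathcal H}-\nabla f_{\mathcal H}\|\le Ls_0\sqrt d=\sqrt\delta H\le\rho .$$

**The error at scale $j<K$.** Condition on $Z'=z\ne0$, and let $g_i(x)=f_i(x)-f_i(x+s_jz)$. The honest gradients $\nabla g_i$ have dispersion at most $2H$. Integrating (B) along the segment from $x$ to $x+s_jz$ shows that the honest values $g_i(x)$ have dispersion at most $Hs_j\|z\|$.

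By Chebyshev's inequality, at most $\beta\eta m/9$ honest clients have $|g_i-g_{\mathcal H}|\ge\beta\tau_j/4$. Lemma 1 thus applies with either $\omega=\mathbf 1$ or $\omega=\mathbf 1_{\mathcal H}$. Split the error as
$$T_{\tau_j}(\mathbf 1,g)-g_{\mathcal H}=\big[T_{\tau_j}(\mathbf 1,g)-T_{\tau_j}(\mathbf 1_{\mathcal H},g)\big]+\big[T_{\tau_j}(\mathbf 1_{\mathcal H},g)-g_{\mathcal H}\big].$$

By Lemma 1(iii), the first bracket is bounded by $4\delta\tau_j$. By (F2), it becomes $(4\delta\tau_j/s_j)$-Lipschitz after $P_{s_j}$ is applied. By Lemma 1(ii) and (F1), the second bracket is $2\sqrt\eta H$-Lipschitz, and $P_{s_j}$ preserves this.

Now average over $Z'$, using $\mathbb E\|Z'\|\le\sqrt d$ and (1). The error at scale $j$ has Lipschitz constant at most
$$\frac{48\,\delta H\sqrt d}{\sqrt{\beta^3\eta}}+2\sqrt\eta H\le\frac{50\rho}{\beta^2}.$$

**The error at scale $K$.** Take $g=f$. At most $4\varepsilon m/(\beta\tau_K)=\beta\eta m/8$ honest clients lie outside the core. The choice of $K$ gives $s_K\ge\varepsilon/(\sqrt\delta H)$. The same splitting yields the Lipschitz constant
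$$\frac{4\delta\tau_K}{s_K}+\sqrt\eta H\le\frac{128\sqrt\delta H}{\beta^2}+\sqrt\eta H\le\frac{129\rho}{\beta^2}.$$

The total is at most $(50K+130)\rho/\beta^2$. No property of the Byzantine losses other than measurability was used. ∎

## D Proofs of Theorem 3 and Corollary 1

Take the objects of Lemma 2, and let $R=\nu\ell\ge\ell$.

**Step 1: the instances.** Let $y_0,y_1$ satisfy $\|y_0\|=\|y_1\|=8R$ and $\|y_1-y_0\|=\ell$. Put $y_j=y_{j\bmod2}$, which is well defined on $\mathbb Z_p$ because $p$ is even. Define
$$z_j(\theta)=\chi\Big(1-\frac{\|\theta-y_j\|^2}{R^2}\Big),\qquad \sigma_j(\theta)=\chi\Big(\frac12+\frac{4\langle y_{j+1}-y_j,\theta\rangle}{\ell^2}\Big),$$
and
$$U=(1-\sigma_j)z_j,\qquad V=\sigma_jz_{j+1},\qquad f^j=c^jU+c^{j+1}V .$$
All these losses take values in $[0,h]$.

Since $\langle y_{j+1}-y_j,y_{j+1}\rangle=\ell^2/2=-\langle y_{j+1}-y_j,y_j\rangle$, we have $f^j(y_j)=c^j$ and $f^j(y_{j+1})=c^{j+1}$. Lemma 2(a,b) then gives
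$$f^j_{S_j}(y_{j+1})-f^j_{S_j}(y_j)\ge\delta h/4=\rho(\nu)\ell/6400. \tag{5}$$

**Step 2: the pair $(f^j,S_j)$ is admissible.** Direct differentiation gives
$$\|\nabla z_j\|\le\frac4R,\qquad\|\nabla^2z_j\|\le\frac{28}{R^2},\qquad\|\nabla\sigma_j\|\le\frac8\ell,\qquad\|\nabla^2\sigma_j\|\le\frac{96}{\ell^2}.$$
The Hessians of $U$ and $V$ thus have norm at most $188/\ell^2$. Hence $\|\nabla^2f^j_i\|\le376h/\ell^2\le L/4$ for every client, which gives (A). The loss condition in (B) follows from Lemma 2(c).

For the gradient condition, note that $z_{j+1}$ is a translate of $z_j$ by a vector of length $\ell$. So $|z_{j+1}-z_j|\le4\ell/R$, and
$$\|\nabla(U+V)\|\le\frac4R+\frac{4\ell}R\cdot\frac8\ell=\frac{36}{\nu\ell},\qquad\|\nabla V\|\le\frac{12}\ell .$$
For $i\in S_j$, Lemma 2(a) gives
$$\nabla f_i^j=c_i^j\,\nabla(U+V)+\frac hp\,\mathbf 1_M(i)\,\nabla V .$$
If $M=[n]$, the second term is common to all honest clients and does not affect the dispersion. Otherwise $p\ge\nu$, and that term has norm at most $12h/(\nu\ell)$. In both cases Lemma 2(d) bounds the dispersion by $H$.

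**Step 3: the procedure does not see the other profile.** Apply a uniformly random orthogonal map to $(y_0,y_1)$. Consider the reference input $\hat f^j=c^jz_j$, which satisfies (A) and depends on the pair only through $y_j$. Run the procedure at $y_j$ on $\hat f^j$. Its queries are functions of $y_j$ and its coins.

Let $e=(y_j-y_{j+1})/\ell$, and recall that $y_{j-1}=y_{j+1}$. Call a query $x$ *safe* if one of the following holds.

- $\|x-y_j\|>2R$. Then $z_j$ and $z_{j+1}$ both vanish near $x$.
- $\langle e,x\rangle>\ell/8$. Then $\sigma_j=0$ and $\sigma_{j-1}=1$ near $x$.

In either case, $f^j$, $f^{j-1}$ and $\hat f^j$ agree near $x$. If all queries are safe, induction on the queries shows that the procedure returns the same output at $y_j$ on these three inputs.

Given $y_j$ and the coins,
$$e=\frac{\ell}{16R}\cdot\frac{y_j}{\|y_j\|}+\gamma w,\qquad 0\le\gamma\le1,$$
where $w$ is uniform on the unit sphere of $y_j^\perp$. For $\|x-y_j\|\le2R$ this gives
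$$\langle e,x\rangle=\frac\ell2+\langle e,x-y_j\rangle\ge\frac{3\ell}8-|\langle w,x-y_j\rangle| .$$
An unsafe query therefore requires $|\langle w,x-y_j\rangle|\ge\ell/4$. By (F3) with $t=1/(8\nu)$, this has probability at most
$$2e^{-(d-1)/(128\nu^2)}\le\frac1{32nqB}.$$

For a fixed pair $(y_0,y_1)$, let $\pi_j$ be the probability over the coins that the run on $\hat f^j$ makes an unsafe query. A union bound gives $\mathbb E\sum_j\pi_j\le p/(32nB)$. Fix a pair for which
$$\sum_j\pi_j\le\frac p{32nB}\le\frac1{16}.$$

**Step 4: closing the cycle.** Let $v_j=\Psi_{\hat f^j}(y_j)$.

If $\Psi$ is deterministic, each $\pi_j$ is $0$ or $1$, so all of them vanish. Then $\Psi_{f^j}(y_j)=v_j$ and $\Psi_{f^j}(y_{j+1})=v_{j+1}$. It follows that
$$\sum_{j\in\mathbb Z_p}\big[\Psi_{f^j}(y_{j+1})-\Psi_{f^j}(y_j)\big]=0. \tag{6}$$
Some term is nonpositive. Together with (5), this proves the ranking statement and the bias bound.

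For the strongly convex version, add $\frac L4\|\theta\|^2$ to every loss, including the reference inputs. All Hessians then lie between $\frac L4I$ and $\frac{3L}4I$. Condition (B) and Step 3 are unaffected, and (5) persists because $\|y_0\|=\|y_1\|$.

If $\Psi$ is randomized, its outputs on these inputs have absolute value at most $Bh$. Both $\Psi_{f^j}(y_j)$ and $\Psi_{f^{j-1}}(y_j)$ are then within $2Bh\pi_j$ of $v_j$. The sum in (6) is at most $4Bh\sum_j\pi_j\le ph/(8n)$, so some term is at most $h/(8n)\le\delta h/8$. By (5), the bias is at least $\delta h/(8\ell)=\rho(\nu)/12800$. ∎

**Proof of Corollary 1.** The upper bounds are Theorems 1 and 2. For the lower bounds, let
$$\nu_1=\sqrt{\frac{d-1}{128\log(64nqB)}} .$$
If $\nu_1\ge1$, apply Theorem 3 with $\nu=\min\{\nu_0,\nu_1\}$. Changing $\nu$ by a constant factor changes $\rho(\nu)$ by at most that factor, which gives both claims.

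If $\nu_1<1$, then $d=O(\log(nqB))$, and it suffices to prove $\kappa^\star\ge\rho(1)/4$. We use a two-point argument, as in Karimireddy et al. (2022). Let $A=\varepsilon/(4\delta)$ and $\varphi(\theta)=A\sin(\theta_1/\lambda)$, where $A/\lambda=H/(4\sqrt\delta)$. One group of $b$ clients reports $A+\varphi$, a second reports $A-\varphi$, and the rest report $A$.

The curvature is at most $H^2/(4\varepsilon)\le L$. After removing either group, the loss heterogeneity is at most $4\delta A=\varepsilon$, and the gradient dispersion is at most $\sqrt{2\delta}A/\lambda\le H$. Both resulting honest sets are thus admissible. Their mean losses differ by $2(b/m)\varphi$, whose Lipschitz constant is at least $\sqrt\delta H/2$. Every objective therefore has bias at least $\sqrt\delta H/4$. ∎

## E Proof of Theorem 4

Use Lemma 2 with $\nu=\nu_0$, so that $\ell=\sqrt{\varepsilon/(L\eta)}\ge\sqrt{\varepsilon/L}$.

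**Step 1: a periodic input.** For $\theta_1=(j+t)\ell$ with $j\in\mathbb Z$ and $t\in[0,1]$, define
$$F(\theta)=2h\mathbf 1+c^j+\frac{ht}p\,\mathbf 1_M-h\,\chi(8t)\,\mathbf 1_{M_j},$$
with indices taken modulo $p$. By Lemma 2(a), the pieces join to form a $C^2$ function of $\theta_1$ with period $p\ell$. Moreover,
$$|F_i-2h|\le h,\qquad\|\nabla F_i\|\le\frac{17h}\ell\le\frac{L\ell}4,\qquad\|\nabla^2F_i\|\le\frac{384h}{\ell^2}\le L .$$
Thus $F$ satisfies (A), and the radius in Definition 3 is at most $\ell/4$ everywhere.

By Definition 3, $\Psi_F$ is lower semicontinuous, depends only on $\theta_1$, and is periodic. It therefore has a global minimizer $\theta^\circ$.

**Step 2: an admissible input that agrees with $F$ near $\theta^\circ$.** Let $W=[\theta_1^\circ-3\ell/8,\ \theta_1^\circ+3\ell/8]$. The drops in $F$ occur on the intervals $[j\ell,j\ell+\ell/8]$, which are $7\ell/8$ apart. So $W$ meets at most one of them. Let $j$ be its index, or any index if there is none, and take $\mathcal H=S_j$.

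For $i\in\mathcal H\cap M$, the function $F_i$ is affine in $\theta_1$ on $W$, with slope $h/(p\ell)$. Let
$$u(t)=\int_0^t\chi(2-2|s|)\,ds.$$
Then $u(t)=t$ for $|t|\le1/2$, and $|u|\le1$, $|u'|\le1$, $|u''|\le4$. Define
$$f_i(\theta)=F_i(\theta^\circ)+\frac hp\,u\Big(\frac{\theta_1-\theta_1^\circ}\ell\Big)\qquad(i\in\mathcal H\cap M),$$
and let $f_i=F_i$ for all other $i$.

Each $f_i$ is $L$-smooth and satisfies $|f_i-2h|\le2h$, so (A) holds. Since $f_i=2h$ off $M$, Lemma 2(c) gives the loss condition in (B). If $M=[n]$, all honest gradients coincide. Otherwise $p\ge\nu_0$, the honest gradients have norm at most $h/(\nu_0\ell)$, and Lemma 2(d) applies. Hence $(f,\mathcal H)$ is admissible.

**Step 3: the spurious minimizer.** We have $f=F$ whenever $\theta_1\in W$. Definition 3 then gives $\Psi_f=\Psi_F$ on the ball of radius $\ell/8$ around $\theta^\circ$, so $\theta^\circ$ is a local minimizer of $\Psi_f$. By Lemma 2(b),
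$$\|\nabla f_{\mathcal H}(\theta^\circ)\|=\frac{|S_j\cap M|}m\cdot\frac h{p\ell}\ge\frac{\rho(\nu_0)}{6400}.$$
If $\delta\nu_0\ge1$, then $M=[n]$ by Lemma 2(e), and all honest gradients coincide. ∎
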